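# What Is an Unlabeled Corpus Worth? Anchored Poisson-Process Topic Models and Learning from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The Poisson-process topic model describes a document by the point cloud of its contextualized word embeddings. Its known optimal rates require smooth topic densities and deteriorate quickly with the embedding dimension.

We compare this model with supervised learning, making no assumption on smoothness or dimension. Suppose that the number of topics is fixed, the unknown topic weights are well conditioned, and each topic has an anchor region of fixed mass. Then $n$ unlabeled documents of mean length $N\ge1$ are worth a constant multiple of $nN$ tokens with noisy topic labels. Every supervised learner of the topic densities, or of the topic relevance function, can be converted into an unsupervised estimator with the same risk, up to a constant factor and a parametric term. A converse holds, so the two minimax risks agree in this sense on every anchored model class.

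This conversion takes exponential time. For two topics and multilinear learners of fixed order, we give a polynomial-time conversion under which the corpus is worth order $N\sqrt n$ labeled tokens. Under the noisy XOR conjecture, this exchange rate cannot be improved by a polynomial factor.

## 1 Introduction

A topic model explains a corpus by a few latent themes, which each document mixes in its own proportions. Classical methods use word counts. Austern, Guo, Ke and Liu [1] proposed using the embeddings produced by a pre-trained language model. In their *Poisson-Process Topic Model* (PPTM), the topics are probability measures $A=(A_1,\dots,A_K)'$ on an embedding space $\mathcal Z$, and the documents are independent Poisson processes

$$X_i\sim \mathrm{PP}\Big(N\sum_{k=1}^K w_i(k)A_k\Big),\qquad 1\le i\le n. \tag{1.1}$$

The columns of $W=[w_1,\dots,w_n]$ are unknown probability vectors. We call the points of $X_i$ *tokens*. There are two targets: the topics themselves, and the *topic relevance function* $B=(B_1,\dots,B_K)'$, where $B_k=dA_k/d\sum_lA_l$. The second records which topic a word belongs to in a given context, and it drives the data analysis in [1].

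For $\beta$-smooth densities in dimension $d$, the optimal rate is $(nN)^{-\beta/(2\beta+d)}$ [1, 2]. This says little when $d$ is in the hundreds. A statistician with labeled tokens could fit a sparse linear rule or a neural network to the raw embeddings, and pay only for the complexity of that model. We ask how much of this is possible without labels.

There are two obstacles. A short document reveals little about its weight vector, so there are $n$ nuisance parameters that cannot be estimated consistently. Also, without smoothness, no fixed partition of $\mathcal Z$ is guaranteed to distinguish the topics.

### 1.1 Results and Contributions

Our benchmark is a sample of $m$ labeled tokens, in which each label is replaced by a random one with a fixed probability $\eta>0$. Assume that $K$ is fixed, $W$ is well conditioned, and the topics have anchor regions of fixed mass.

Theorem 4.1 converts *any* learner for the benchmark into an estimator that uses only the corpus, provided that $N\ge1$ and $nN\ge Cm$. At every value of $A$, the risk grows by at most a constant factor and a parametric term. The conversion has three steps:

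1. Use the learner to merge the corpus into $K$ long documents with a well-conditioned, unknown mixing matrix.
2. For each possible mixing matrix, run the learner on these documents through a thinning whose probabilities may be negative.
3. Select the matrix using held-out tokens and the anchor regions.

Theorem 4.2 gives the converse. The minimax problem for the PPTM thus reduces to a supervised one on every anchored model class, and $n$ and $N$ matter only through $nN$. For example, relevance functions in a class of pseudo-dimension $V$ can be estimated with squared error $O(V\log(nN)/(nN))$, whatever the distribution of the embeddings.

Document length does matter for computation. For $K=2$, Theorem 4.3 converts multilinear learners of fixed order in polynomial time when $N\sqrt n\gtrsim m$. Theorem 4.4 considers a family in which topics are determined jointly by a word and its context, each taking order $p$ values. Up to factors $p^{\delta}$, the requirements for this family are:

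| Data and algorithm | Requirement |
|---|---|
| Labeled tokens, polynomial time | $m\ge p$ suffices |
| Corpus, unlimited time | $nN\ge p$ suffices |
| Corpus, polynomial time | $N\sqrt n\ge p$ suffices, and is necessary under the noisy XOR conjecture |

### 1.2 Comparison with Earlier Work

The estimator of [1] is optimal up to logarithms for $\beta\le1$. The closest result to ours is due to Fan, Ke and Shi [2], who obtain the optimal integrated squared error for every $\beta$ with a reweighted kernel estimator. They allow $K$ to grow, which we do not. They also note that it is unclear how to use other density estimators in this model, such as Dirichlet process mixtures or autoencoders, with a guaranteed rate. For fixed $K$, Theorem 4.1 answers the statistical part of that question.

The same mixing structure is studied as mutual contamination [3], latent label shift [4], and classification without labels [5]. In particular, [4] proves identifiability from anchor regions and proposes a neural algorithm, without a convergence guarantee for that algorithm.

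Several ingredients have precedents.

- Using one part of a document to label another is the idea of co-training [6, 7]. A preliminary separating function plays a similar role for hidden Markov models in [8].
- Running a learner on all labelings of a sample is the device of [9].
- Signed weights appear in the Good–Toulmin estimator [10] and in unbiased corrections for label noise [11]. Our second-moment bound was suggested by the $\chi^2$ description of the less-noisy order [12].
- Our selection rule for densities follows [13].
- A computational benefit of labels was found for sparse Gaussian mixtures in [14]. Our hardness argument follows the link between tensor completion and XOR formulas in [15].

**Outline.** Section 2 defines the benchmark, Section 3 constructs the estimator, and Section 4 states the theorems. Section 5 discusses their limits. All proofs are in the appendix.

## 2 The PPTM and Its Supervised Benchmark

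Let $\mathcal Z$ be a standard Borel space. Fix known constants $K\ge2$, $\lambda,\kappa\in(0,1/K]$ and $\eta\in(0,1)$. The positive constants $C,c$ depend only on these four numbers. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix, and $\Pi$ for a permutation matrix. Put $\bar A=K^{-1}\sum_kA_k$.

**Assumption 1.** $N\ge1$, and $\Sigma_W=n^{-1}WW'$ satisfies $\lambda_{\min}(\Sigma_W)\ge\lambda$.

**Definition 1.** The *anchor defect* of $A$ is
$$\alpha=\alpha_\kappa(A)=\min\big\{a\in[0,1]:\ \bar A(B_k\ge1-a)\ge\kappa\ \text{ for all }k\big\}.$$
We call $A$ *anchored* if $\alpha=0$.

Assumptions 2 and 3 of [1] imply that $A$ is anchored, with $\kappa=c_2c_3/K$ in their notation.

**Definition 2.** Let $Q=(1-\eta)I+(\eta/K)\mathbf 1\mathbf 1'$. A *labeled sample of size $m\geq 1$* is a collection $Y=(Y_1,\dots,Y_K)$ of independent Poisson processes with intensities $(m/K)(QA)_k$.

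Equivalently, we draw $\mathrm{Poisson}(m)$ tokens from uniformly chosen topics, and replace each label by a uniform one with probability $\eta$.

A *learner* is a measurable map $(Y,z)\mapsto\hat\theta(z)\in[0,\infty)^K$. We treat two problems together, distinguished by an exponent $\ell$.

- **Relevance** ($\ell=2$). Here $\theta=B$, estimates take values in the probability simplex, and $\mathcal L(\hat\theta,\theta)=\int|\hat\theta-B|^2\,d\bar A$.
- **Densities** ($\ell=1$). The topics are identified with their densities for a known $\sigma$-finite measure $\nu$. Here $\theta=A$, estimates are $K$-tuples of probability densities, and $\mathcal L(\hat\theta,\theta)=\|\hat\theta-A\|_1=\sum_k\int|\hat\theta_k-A_k|\,d\nu$.

Both losses are bounded. The learner's risk on a labeled sample of size $m$ is $r=r(A)=\mathbb E\mathcal L(\hat\theta,\theta)$.

## 3 Converting a Supervised Learner into a Topic Estimator

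Fix a learner and a size $m$. Set
$$\epsilon_0=\frac{\lambda\kappa^2}{256K},\qquad L=\frac{8K}{\epsilon_0},\qquad \tau=\frac{\epsilon_0}{KL},\qquad M=\frac{24m}{\eta\tau^2}.$$
Split each document at random into four independent parts $X_i^{(1)},\dots,X_i^{(4)}$, each of mean length $N_0=N/4$.

### 3.1 Pooling the Documents

Keep each token of the first parts with probability $m/(K\lambda nN_0)$, and let $J$ be the number kept. Run the learner on each of the $(K+1)^J$ ways to label or delete these tokens. Normalize each output pointwise to sum to one, using the uniform vector where it vanishes. This gives a list of simplex-valued functions $\varphi$. If $J>2m/(K\lambda)$, use instead a list consisting of one constant function.

For each $\varphi$ in the list, define, with coordinatewise minima,
$$U_i=\min\{X_i^{(2)}(\varphi)/N_0,\,L\},\qquad V_i=\min\{X_i^{(3)}(\varphi)/N_0,\,L\},$$
where $X(\varphi)$ is the sum of $\varphi$ over the tokens of $X$. Choose the $\varphi$ that maximizes $\sigma_{\min}(n^{-1}\sum_iU_iV_i')$.

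Now send each token of $X_i^{(4)}$ to pool $j$ with probability $U_i(j)/(KL)$, and discard it with the remaining probability. Conditionally on the $U_i$, the pools are independent Poisson processes with intensities $nN_0(T_*A)_j$, where
$$T_*=\frac1{nKL}\sum_iU_iw_i'.$$
This unknown matrix has nonnegative entries with sum at most one.

**Lemma 3.1.** *Under Assumption 1, if $\alpha\le1/4$ and $nN\ge Cm$, then $\mathbb P(\sigma_{\min}(T_*)<\tau)\le C(r+1/m)$.*

Thin the pools into three independent copies $\mathcal P^1,\mathcal P^2,\mathcal P^3$, each with intensities $M(T_*A)_j$.

### 3.2 Running the Learner on the Pools

The pools may be much more mixed than the data the learner expects. Random relabeling cannot undo mixing, so we relabel with signed weights.

Let $S$ be a real $K\times K$ matrix, and put $S_{0j}=1-\sum_{k=1}^KS_{kj}$. Given pools $X$, write $j(x)$ for the pool of token $x$. An assignment $\sigma$ gives each token a label in $\{0,\dots,K\}$, where $0$ means deletion, and so produces a labeled configuration $Y^\sigma$. For a statistic $g$, define
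$$\Lambda_Sg(X)=\sum_\sigma g(Y^\sigma)\prod_xS_{\sigma(x),j(x)}.$$
For $g\ge0$, define its *signed median*
$$\mathrm{Med}_S\,g=\int_0^\infty 1\big\{\Lambda_S1_{\{g>t\}}\ge\tfrac12\big\}\,dt.$$
It lies between $0$ and $\max_\sigma g(Y^\sigma)$.

**Lemma 3.2.** *Let $X_1,\dots,X_K$ be independent Poisson processes with intensities $(RA)_j$, where $R\in[0,M]^{K\times K}$. Suppose that every entry of $SR$ is at least $M\|S\|^2$. Let $Y_1,\dots,Y_K$ be independent Poisson processes with intensities $(SRA)_k$. Then for every statistic $g\ge0$, every $u\ge0$ and $\ell\in\{1,2\}$,*
$$\mathbb E|\mathrm{Med}_S\,g(X)-u|^\ell\le4\,\mathbb E|g(Y)-u|^\ell.$$

Let $\mathbb T$ be the set of matrices $T$ with $\sigma_{\min}(T)\ge\tau/2$ whose entries are nonnegative integer multiples of $\eta\tau/(4K^2\sqrt m)$ and sum to at most one.

Give each token of $\mathcal P^1$ one of three colors at random. For a colored, labeled configuration, let $g_{k,z}$ be the median of the three values $\hat\theta_k(z)$ obtained by running the learner on each color separately. For $T\in\mathbb T$, compute
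$$z\mapsto\big(\mathrm{Med}_{S_T}\,g_{k,z}(\mathcal P^1)\big)_{k\le K},\qquad S_T=\frac{3m}{KM}\,QT^{-1}.$$
For relevance, project this function pointwise onto the simplex. For densities, rescale each coordinate to integrate to one, using a default density if its integral is zero. Call the result $\theta_T$, also written $B_T$ or $A_T$.

**Lemma 3.3.** *Condition on the $U_i$ and suppose that $\sigma_{\min}(T_*)\ge\tau$. Let $T_0$ be $T_*$ rounded down to the grid. Then $T_0\in\mathbb T$ and $\mathbb E\mathcal L(\theta_{T_0},\theta)\le32r$.*

### 3.3 Selecting the Mixing Matrix

View $\hat P=\mathcal P^2/M$ as a measure on $\mathcal Z\times\{1,\dots,K\}$. We select a candidate that fits $\hat P$ and is nearly anchored.

**Densities.** Put $\Omega_T=TA_T$, viewed as a density on $\mathcal Z\times\{1,\dots,K\}$, and $a_T=\alpha_{\kappa/2}(A_T)$. With $s=\mathrm{sign}(\Omega_T-\Omega_{\tilde T})$, define
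$$\psi(T,\tilde T)=\tfrac12\int s\,(\Omega_T+\Omega_{\tilde T})-\hat P(s)+\tfrac12(a_T-a_{\tilde T}).$$
Let $\hat T$ minimize $\max_{\tilde T}\psi(T,\tilde T)$.

**Relevance.** Put $F_T=B_T/(\mathbf 1'TB_T)$, $\pi_T=TF_T$ and $\gamma=\tau\kappa/2$. Let $a_T$ be the smallest $a\in[0,1]$ such that, for each $k$, at least $\gamma M$ tokens of $\mathcal P^3$ satisfy $B_{T,k}\ge1-a$. Set $a_T=1$ if there is none. With $e_j$ the $j$th basis vector, let $\hat T$ minimize
$$\mathcal J_T=\int|e_j-\pi_T(z)|^2\,d\hat P(z,j)+|\hat P(F_T)-\mathbf 1|^2+a_T^2 .$$

In both problems, the final estimator is $\tilde\theta=\theta_{\hat T}$.

## 4 Theoretical Properties

### 4.1 Error Bound for an Arbitrary Learner

**Theorem 4.1.** *There is $C=C(K,\lambda,\kappa,\eta)$ with the following property. In either problem, take any learner and any $m\ge1$. Suppose that Assumption 1 holds and $nN\ge Cm$. Then, for every $A$, the estimator of Section 3 satisfies*
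$$\mathbb E\min_\Pi\mathcal L(\Pi\tilde\theta,\theta)\le C\big\{r(A)+\alpha_\kappa(A)^\ell+m^{-\ell/2}\big\}.$$

The bound holds separately at each $A$, and the conversion is not told a model class. If the learner adapts to unknown smoothness, sparsity or intrinsic dimension, then so does $\tilde\theta$. We record two applications.

**Corollary 4.1.** *Suppose that Assumption 1 holds, $A$ is anchored, and $nN\ge C$.*

*(a) Let $\mathcal F$ be a class of $[0,1]$-valued functions of pseudo-dimension $V\geq1$, over which least squares is well defined and measurable. Some estimator of $B$ has risk, up to permutation, at most*
$$C\Big\{\sum_k\inf_{f\in\mathcal F}\|f-B_k\|_{L^2(\bar A)}^2+\frac{V\log(nN)}{nN}\Big\}.$$

*(b) Let $\mathcal D$ be a convex class of densities whose minimax $L^1$ risk from $j$ independent observations is $\varrho(j)$. If every $A_k$ belongs to $\mathcal D$, some estimator of $A$ has risk, up to permutation, at most $C\{\varrho(\lfloor nN/C\rfloor)+(nN)^{-1/2}\}$.*

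In (a), $V=O(s\log(ed))$ for $s$-sparse linear rules on $\mathbb R^d$ with a fixed monotone link. For ReLU networks with $s$ weights and depth $h$, $V=O(sh\log s)$ [18]. The embeddings need not have a density.

For a Hölder ball on $[0,1]^d$, part (b) gives $(nN)^{-\beta/(2\beta+d)}$ for all $\beta>0$ and $N\ge1$, with no logarithm. This is the order of the lower bound in [1]. The exponent was first attained for all $\beta$ in [2].

### 4.2 A Matching Lower Bound on Every Class

Let $\Theta$ be any class of anchored topic tuples. Let $\mathcal R_{\rm lab}(m)$ be the minimax risk over $\Theta$ from a labeled sample of size $m$. Let $\mathcal R(n,N)$ be the minimax risk from the corpus, up to permutation, over $A\in\Theta$ and all $W$ satisfying Assumption 1.

**Theorem 4.2.** *Suppose that $\lambda\le(1-\eta)^2/(2K)$, $n\ge K$, $N\ge1$ and $nN\ge C$. In either problem,*
$$c\,\mathcal R_{\rm lab}(3nN)-C(nN)^{-\ell/2}\ \le\ \mathcal R(n,N)\ \le\ C\,\mathcal R_{\rm lab}(nN/C)+C(nN)^{-\ell/2}.$$
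*The constants do not depend on $\Theta$ or $\mathcal Z$. The lower bound holds even if $W$ is known.*

**Remark 1.** The defect term in Theorem 4.1 is needed. Let $A$ be anchored and $0<a\le\eta$. The topics $(1-a)A_k+a\bar A$ have defect at most $a$, and their loss relative to any permutation of $A$ is at least $ca^\ell$. Documents with intensities $N(QA)_k$, used in turn, arise from both sets of topics, with admissible weights when $\lambda$ is as in Theorem 4.2. No corpus of this form distinguishes the two, although a labeled sample does.

### 4.3 What Is Possible in Polynomial Time

Let $K=2$ and $f=B_1-B_2$. A labeled sample gives the signed measure $\hat Y=(Y_1-Y_2)/((1-\eta)m)$, whose mean is $f\bar A$. A *multilinear learner of order $D$* uses $D$ independent labeled samples of size $m$ and a bounded kernel $\chi$:
$$\hat f(z)=\int\chi(z;z_1,\dots,z_D)\,d\hat Y^1(z_1)\cdots d\hat Y^D(z_D).$$
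Linear smoothers have order one, and $D$ steps of unnormalized power iteration on fresh samples have order $D$.

**Theorem 4.3.** *Let $K=2$, let Assumption 1 hold, and suppose that $N\sqrt n\ge2Dm/\lambda$. For each multilinear learner of order $D$ there is an estimator $\hat G(z,z')$, based on the corpus alone, such that for every $A$,*
$$\mathbb E\big\|v^{-D}\hat G-f\otimes f\big\|^2_{L^2(\bar A\otimes\bar A)}\le(2\sqrt r+r)^2,\qquad r=\mathbb E\|\hat f-f\|^2_{L^2(\bar A)}.$$
*Here $v>0$ depends only on $W$. If the corpus has $J$ tokens, each value of $\hat G$ needs $O(J^{2D})$ evaluations of $\chi$.*

The sign of $\hat G(z,z')$ predicts whether two tokens have the same dominant topic, and it does not require $v$.

To see that $N\sqrt n$ is the right quantity, let $\mathcal Z=\{\pm1\}\times[p]\times[p]$. A token $(s,u,t)$ consists of a word $(s,u)$ and a context $t$. For unknown $x,y\in\{\pm1\}^p$, put
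$$f(s,u,t)=s\,x_uy_t,$$
and let $A_1$ and $A_2$ be uniform on $\{f=1\}$ and $\{f=-1\}$. These topics are anchored with $\kappa=1/2$.

The *accuracy* of a method is the probability that it correctly predicts $f(z)f(z')$ for two fresh uniform tokens, in the worst case over $x$, $y$ and admissible $W$.

Our lower bound uses a standard conjecture, which is supported by statistical-query and sum-of-squares lower bounds [16, 17].

**Conjecture (noisy XOR).** Fix $k\ge3$, $\rho\in(0,1)$ and $\delta>0$, and draw $\xi$ uniformly from $\{\pm1\}^q$. A clause is a uniform ordered $k$-tuple of distinct indices, together with a random sign of mean $\rho\,\xi_{j_1}\cdots\xi_{j_k}$. Given at most $q^{k/2-\delta}$ independent clauses, every polynomial-time test has advantage $o(1)$ in distinguishing them from clauses with uniform signs.

**Theorem 4.4.** *Consider this family under Assumption 1 with $\lambda<1/2$. Fix $\delta>0$ and let $p\to\infty$. Accuracy $1-o(1)$ is attainable:*

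*(a) in polynomial time, from a labeled sample of size $p^{1+\delta}$;*

*(b) without a time limit, from a corpus with $nN\ge p^{1+\delta}$;*

*(c) in polynomial time, from a corpus with $N\sqrt n\ge p^{1+\delta}$.*

*(d) Conversely, assume the noisy XOR conjecture. Let $n=q^a$ and $p=q^b$ for fixed positive integers $a,b$, with $q\to\infty$. If $N\sqrt n\le p^{1-\delta}$, every polynomial-time method based on the corpus has accuracy at most $1/2+o(1)$.*

Thus, for documents shorter than $p$, about $p/N$ documents contain enough information, while an efficient method needs about $(p/N)^2$ under the conjecture.

## 5 Discussion

For anchored topics and well-conditioned weights, the PPTM has the same statistical difficulty as learning from noisy labels. Its dependence on the embedding dimension is whatever the supervised problem imposes. Missing labels can carry a computational cost, and longer documents reduce that cost.

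The results have limits. We keep $K$ and $\eta>0$ fixed, do not optimize constants, and do not treat sup-norm loss. The proofs use the Poisson independence in (1.1), which real embeddings satisfy at best approximately. The general conversion takes exponential time, so it shows what is attainable without being a practical algorithm. An efficient conversion for $K>2$ at the rate $N\sqrt n$ remains open.

## Appendix A: Proofs of Theoretical Results

We use the marking, thinning and superposition theorems [20], and two standard consequences of the Laplace functional of $X\sim\mathrm{PP}(\mu)$. The first is Bernstein's inequality: if $|\phi|\le b$, then
$$\mathbb P\big(|X(\phi)-\mu(\phi)|>x\big)\le2\exp\Big(-\frac{x^2}{2\mu(\phi^2)+bx}\Big).\tag{A.1}$$
The second is that, for bounded $h$, the likelihood ratio of $\mathrm{PP}((1+h)\mu)$ to $\mathrm{PP}(\mu)$ has second moment $\exp(\mu(h^2))$.

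### A.1 Proof of Lemma 3.1

For simplex-valued $\varphi$, let $H(\varphi)$ have entries $\int\varphi_j\,dA_k$. This matrix is column-stochastic, so $\|H(\varphi)\|\le\sqrt K$.

**The list contains a good function.** Let $x$ be a unit vector and let $k$ maximize $|x_k|$. On $\{B_k\ge3/4\}$ we have $|x'B|\ge|x_k|/2\ge1/(2\sqrt K)$. Hence
$$H(B)=K\int BB'\,d\bar A\succeq(\kappa/4)I.$$

Let $\bar w_k=n^{-1}\sum_iw_i(k)$, so that $\bar w_k\ge\Sigma_W(k,k)\ge\lambda$. The kept tokens are a superposition of independent processes with intensities $m\bar w_kA_k/(K\lambda)$. An observer who knew their topics could retain each topic-$k$ token with probability $\lambda/\bar w_k$ and give it a noisy label. The result is exactly a labeled sample of size $m$, and it is one of the $(K+1)^J$ configurations. Let $\varphi^\circ$ be the function it produces.

For relevance, $\mathbb E\int|\varphi^\circ-B|^2d\bar A=r$. For densities, $\mathbb E\int|\varphi^\circ-B|_1d\bar A\le2r$, because nonnegative vectors satisfy
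$$\Big|\frac u{|u|_1}-\frac v{|v|_1}\Big|_1\le\frac{2|u-v|_1}{|v|_1}.\tag{A.2}$$
By Markov's inequality, $\sigma_{\min}(H(\varphi^\circ))\ge\kappa/8$ except with probability $Cr$. By Chebyshev's inequality, $J\le2m/(K\lambda)$ except with probability $1/m$.

**Uniform concentration.** Condition on the list. Fix $\varphi$ in it, and write $H=H(\varphi)$ and $y_i=Hw_i\in[0,1]^K$. A coordinate $\zeta$ of $X_i^{(2)}(\varphi)/N_0$ satisfies $\mathbb E\zeta^2\le1+1/N_0\le5$ and $(\zeta-L)_+\le\zeta^2/(4L)$. Each coordinate of $\mathbb EU_i=\mathbb EV_i$ therefore lies in $[0,1]$ and within $2/L$ of the corresponding coordinate of $y_i$. It follows that the expectations of
$$n^{-1}\sum_iU_iV_i'-H\Sigma_WH'\qquad\text{and}\qquad n^{-1}\sum_iU_iw_i'-H\Sigma_W\tag{A.3}$$
have norms at most $4K/L=\epsilon_0/2$.

Clipping does not increase the distance to $y_i(j)$, and $|U_i(j)-y_i(j)|\le L$. So (A.1) gives, for all $x>0$,
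$$\mathbb P(|U_i(j)-y_i(j)|>x)\le2e^{-N_0x^2/(2+L)}.$$
The same holds for $V_i$. Also,
$$|U_i(j)V_i(k)-y_i(j)y_i(k)|\le L|U_i(j)-y_i(j)|+|V_i(k)-y_i(k)|.$$
The centered summands in each entry of (A.3) are thus independent and sub-Gaussian with variance proxy $C/N$. Both matrices in (A.3) have norm at most $\epsilon_0$ except with probability $Ce^{-cnN}$. The list has at most $(K+1)^{2m/(K\lambda)}$ members. When $nN\ge Cm$, these bounds therefore hold for the whole list except with probability $1/m$.

**Conclusion.** On the events above, $\sigma_{\min}(H\Sigma_WH')\ge\lambda\kappa^2/64=4K\epsilon_0$ for $\varphi^\circ$. For the selected function, this quantity is at least $(4K-2)\epsilon_0\ge2K\epsilon_0$. Since $\|H\|\le K$, we get $\sigma_{\min}(H\Sigma_W)\ge2\epsilon_0$. The second bound in (A.3) gives $\sigma_{\min}(T_*)\ge\epsilon_0/(KL)=\tau$. ∎

### A.2 Proof of Lemma 3.2

Condition on the locations of all tokens. Their pool indices are independent, and a token at $z$ has index probabilities $p=RB(z)/\mathbf 1'RB(z)$. Put $q=Sp$, which is nonnegative. The hypotheses on $R$ and $SR$ give, for every $h\in\mathbb R^K$,
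$$\sum_jp_j(S'h)_j^2\le\frac{M\|S\|^2|h|^2}{\mathbf 1'RB(z)}\le\sum_kq_kh_k^2.\tag{A.4}$$
Taking $h=\mathbf 1$ and using Jensen's inequality gives $(\mathbf 1'q)^2\le\mathbf 1'q$. So $q$ extends to a probability vector on $\{0,\dots,K\}$.

Let $\phi$ be a function on $\{0,\dots,K\}$, and put $h_k=\phi(k)-\phi(0)$. Then $\sum_{k=0}^KS_{kj}\phi(k)=\phi(0)+(S'h)_j$. Expanding the square, and using $p'S'h=q'h$ and (A.4), we obtain
$$\sum_jp_j\Big(\sum_{k=0}^KS_{kj}\phi(k)\Big)^2\le\sum_{k=0}^Kq_k\phi(k)^2.$$
Apply this inequality to one token at a time, and then average over the locations. By the marking theorem, labels drawn from $q$ give processes distributed as $Y$. Hence, for every bounded statistic $\phi$,
$$\mathbb E(\Lambda_S\phi(X))^2\le\mathbb E\phi(Y)^2.\tag{A.5}$$

Let $\mathcal E_t$ be the event that $1\{\Lambda_S1_{\{g>t\}}\ge1/2\}$ differs from $1\{u>t\}$. Since $\Lambda_S1=1$, this event implies $|\Lambda_S(1_{\{g>t\}}-1\{u>t\})|\ge1/2$. By (A.5),
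$$\mathbb P(\mathcal E_t)\le4\,\mathbb P\big(1\{g(Y)>t\}\ne1\{u>t\}\big).$$
If $|\mathrm{Med}_S\,g-u|=x$, then $\mathcal E_t$ occurs on a set of $t$ that has measure at least $x$ and lies on one side of $u$. Therefore
$$|\mathrm{Med}_S\,g-u|^\ell\le\int_0^\infty1_{\mathcal E_t}\,\ell|t-u|^{\ell-1}dt.$$
Take expectations, and note that the integral of $\ell|t-u|^{\ell-1}$ over the interval between $u$ and $g(Y)$ is $|g(Y)-u|^\ell$. ∎

### A.3 Proof of Lemma 3.3

We have $\|T_*-T_0\|\le\eta\tau/(4K\sqrt m)\le\tau/2$, so $T_0\in\mathbb T$. Put $\tilde Q=QT_0^{-1}T_*$. Since $\|Q\|=1$,
$$|\tilde Q_{kl}-Q_{kl}|\le\frac\eta{2K\sqrt m}\le\frac{Q_{kl}}{2\sqrt m}.\tag{A.6}$$
Take $R=MT_*$ and $S=S_{T_0}$. The entries of $SR=(3m/K)\tilde Q$ are at least $3m\eta/(2K^2)$, while
$$M\|S\|^2\le\frac{36m^2}{K^2M\tau^2}=\frac{3m\eta}{2K^2}.$$
So Lemma 3.2 applies on the colored space $\mathcal Z\times\{1,2,3\}$.

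Each color class of the resulting $Y$ has intensities $(m/K)(\tilde QA)_k$. Call its law $\tilde{\mathbb P}$, and let $\mathbb P$ be the law of a true labeled sample, whose total intensity is $m$. By (A.6), $d\tilde{\mathbb P}/d\mathbb P$ has second moment at most $e^{1/4}$. The Cauchy–Schwarz inequality gives $\tilde{\mathbb P}(E)^2\le e^{1/4}\mathbb P(E)$ for every event $E$.

A median of three values errs by more than $t$ only if two of the values do. The probability that $|g_{k,z}(Y)-\theta_k(z)|>t$ is therefore at most
$$3e^{1/4}\,\mathbb P(|\hat\theta_k(z)-\theta_k(z)|>t).$$
Since $3e^{1/4}<4$, Lemma 3.2 gives
$$\mathbb E|\mathrm{Med}_S\,g_{k,z}-\theta_k(z)|^\ell\le16\,\mathbb E|\hat\theta_k(z)-\theta_k(z)|^\ell.$$
Sum over $k$ and integrate over $z$. Projection onto the simplex does not increase the loss, and rescaling to a density at most doubles it. ∎

### A.4 Proof of Theorem 4.1

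We first show that approximate anchors determine the mixing matrix. Call $F:\mathcal Z\to[0,\infty)^K$ *$(\gamma_0,\epsilon)$-anchored* for a measure $\mu$ if, for each $k$, there is a set $E_k$ with
$$\Big|\int F_k\,d\mu-1\Big|\le\epsilon,\qquad\int_{E_k}F_k\,d\mu\ge\gamma_0,\qquad\sum_{l\ne k}\int_{E_k}F_l\,d\mu\le\epsilon.$$

**Lemma A.1.** *Let $F$ and $\tilde F$ be $(\gamma_0,\epsilon)$-anchored for $\mu$. Suppose that $\|G\|,\|G^{-1}\|\le2/\tau$ and $\|\tilde F-GF\|_{L^1(\mu)}\le\epsilon$. Then $\min_\Pi\|G-\Pi\|\le C\epsilon$, where $C$ also depends on $\gamma_0$.*

*Proof.* We may assume that $\epsilon$ is small. Integrating over the set $E_k$ of $F$ gives
$$0\le\int_{E_k}\tilde F_j\,d\mu\le G_{jk}\int_{E_k}F_k\,d\mu+C\epsilon.$$
So $G_{jk}\ge-C\epsilon$. Integrating over $\mathcal Z$ gives $|G\mathbf 1-\mathbf 1|\le C\epsilon$. Exchanging $F$ and $\tilde F$ gives the same bounds for $G^{-1}$.

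Thus $G$ and $G^{-1}$ are within $C\epsilon$ of row-stochastic matrices $P_1$ and $P_2$, and $\|P_1P_2-I\|\le C\epsilon$. The entry $(P_1P_2)_{jj}$ is a weighted average of column $j$ of $P_2$. Each column of $P_2$ therefore has an entry of at least $1-C\epsilon$, and for small $\epsilon$ these entries lie in distinct rows. So $P_2$ is within $C\epsilon$ of a permutation matrix. The same follows for $G^{-1}$ and for $G$. ∎

The losses are bounded, so we may assume $\alpha\le1/4$. By Lemma 3.1, at a cost of $C(r+1/m)$ we may also assume $\sigma_{\min}(T_*)\ge\tau$. Condition on the $U_i$ and on the candidates, and put $e=\mathcal L(\theta_{T_0},\theta)^{1/\ell}$.

In each problem we will define a discrepancy $\Delta_T\le C$, write $\Delta_0=\Delta_{T_0}$, and check two properties:
$$\Delta_0\le C(e+\alpha+m^{-1/2}),\tag{A.7}$$
$$\min_\Pi\big\{\|T^{-1}T_*-\Pi\|+\mathcal L(\theta_T,\Pi\theta)^{1/\ell}\big\}\le C\Delta_T\quad\text{for all }T\in\mathbb T.\tag{A.8}$$
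Property (A.8) implies $\min_\Pi\|T-T_*\Pi^{-1}\|\le C\Delta_T$. The grid has mesh of order $m^{-1/2}$, so comparison with a Gaussian sum over $\mathbb Z^{K^2}$ gives
$$\sum_{T\in\mathbb T}e^{-cm\Delta_T^2}\le C.\tag{A.9}$$
This is why the selection costs no logarithm.

**Densities.** Put $\Omega_*=T_*A$ and
$$\Delta_T=\|\Omega_T-\Omega_*\|_1+a_T+\alpha.$$

For (A.7), it suffices to bound $a_{T_0}$. Let $\bar A^0$ and $B^0$ be the average and the relevance function of $A_{T_0}$, and let $E_k=\{B_k\ge1-\alpha\}$. Then
$$\bar A^0(E_k)\ge\kappa-e,\qquad\int_{E_k}(1-B^0_k)\,d\bar A^0\le\alpha+e.$$
Put $t=4(\alpha+e)/\kappa$. If $t<1$, then $e<\kappa/4$, and Markov's inequality gives $\bar A^0(B^0_k\ge1-t)\ge\kappa/2$. Hence $a_{T_0}\le t$ in all cases.

Property (A.8) is trivial if $a_T>1/2$. Otherwise $A$ and $A_T$ are both $(\kappa/2,K\Delta_T)$-anchored for $\nu$. Moreover, $A_T-GA=T^{-1}(\Omega_T-\Omega_*)$ with $G=T^{-1}T_*$. Lemma A.1 gives (A.8).

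Now let $s=\mathrm{sign}(\Omega_T-\Omega_{T_0})$ and $\xi_T=\hat P(s)-\int s\,\Omega_*$. Then
$$\begin{aligned}\psi(T,T_0)&=\tfrac12\|\Omega_T-\Omega_{T_0}\|_1+\int s(\Omega_{T_0}-\Omega_*)-\xi_T+\tfrac12(a_T-a_{T_0})\\&\ge\tfrac12\Delta_T-\tfrac32\Delta_0-\xi_T.\end{aligned}$$
Fix $0<x\le\max_T\Delta_T$. By (A.1) and (A.9), we have $\xi_T\le\Delta_T/4+x$ for all $T$, except with probability $Ce^{-cmx^2}$. On this event, the definition of $\hat T$ and the antisymmetry of $\psi$ give
$$\tfrac14\Delta_{\hat T}-\tfrac32\Delta_0-x\le\psi(\hat T,T_0)\le\max_{T}\psi(T_0,T)\le\tfrac32\Delta_0+x.$$
Integrating over $x$ gives $\mathbb E\Delta_{\hat T}\le12\Delta_0+Cm^{-1/2}$. The theorem follows from (A.7), (A.8) and Lemma 3.3.

**Relevance.** Put $\mu=\mathbf 1'T_*A$, $F=B/(\mathbf 1'T_*B)$ and $\pi_*=T_*F$. Then $F=dA/d\mu$, and $\pi_*(z)$ is the law of the pool index of a token at $z$. The column sums of $T_*$ lie in $[\tau,1]$, and those of each $T\in\mathbb T$ lie in $[\tau/2,1]$. Consequently,
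$$K\tau\bar A\le\mu\le K\bar A,\qquad\mu(\mathcal Z)\le1,\qquad B_{T,k}\le F_{T,k}\le(2/\tau)B_{T,k}.$$

We claim that, except with probability $C/m$,
$$\mu(B_{T,k}\ge1-a_T)\ge\gamma/2\ \text{ for all }T,k,\qquad a_{T_0}\le\alpha+e\sqrt{2/\kappa}.\tag{A.10}$$
For the first part, let $a^-$ be the smallest $a\geq0$ with $\mu(B_{T,k}\ge1-a)\ge\gamma/2$. The set $\{B_{T,k}>1-a^-\}$ has $\mu$-measure at most $\gamma/2$. If $a_T<a^-$, this set contains at least $\gamma M$ tokens of $\mathcal P^3$, which has probability at most $2e^{-cm}$.

For the second part, Chebyshev's inequality shows that $\{B_{T_0,k}\ge1-\alpha-e\sqrt{2/\kappa}\}$ has $\bar A$-measure at least $\kappa/2$, and hence $\mu$-measure at least $2\gamma$. It contains fewer than $\gamma M$ tokens with probability at most $2e^{-cm}$. Since $|\mathbb T|\le Cm^{K^2/2}$, a union bound proves (A.10).

Condition also on $\mathcal P^3$, and assume (A.10). Put
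$$\Delta_T^2=\|\pi_T-\pi_*\|^2_{L^2(\mu)}+|\mu(F_T)-\mathbf 1|^2+a_T^2+\alpha^2.$$
The map $(T,b)\mapsto b/(\mathbf 1'Tb)$ is Lipschitz on the relevant range, so (A.7) follows from (A.10).

Again (A.8) is trivial if $a_T>1/2$. Otherwise $F$ and $F_T$ are both $(\gamma/4,C\Delta_T)$-anchored for $\mu$, and $F_T-GF=T^{-1}(\pi_T-\pi_*)$ with $G=T^{-1}T_*$. Lemma A.1 gives a $\Pi$ with $\|G-\Pi\|\le C\Delta_T$, and hence $\|F_T-\Pi F\|_{L^2(\mu)}\le C\Delta_T$. Normalizing $F_T$ and $F$ gives $B_T$ and $B$, and $|F|_1\ge1$. So (A.2) yields (A.8).

Let $\phi_T(z,j)=|e_j-\pi_T(z)|^2-|e_j-\pi_{T_0}(z)|^2$. Then
$$\mathbb E\hat P(\phi_T)=\|\pi_T-\pi_*\|_{L^2(\mu)}^2-\|\pi_{T_0}-\pi_*\|_{L^2(\mu)}^2.$$
Put $\xi_T=|\hat P(\phi_T)-\mathbb E\hat P(\phi_T)|$ and $\zeta_T=|\hat P(F_T)-\mu(F_T)|$. Using $|u|^2/2-|v|^2\le|u+v|^2\le2|u|^2+2|v|^2$, we obtain
$$\mathcal J_T-\mathcal J_{T_0}\ge\tfrac12\Delta_T^2-2\Delta_0^2-\xi_T-\zeta_T^2-2\zeta_{T_0}^2.$$
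The functions $\phi_T$ and $F_T$ are bounded by $C$, and $\mathbb E\hat P(\phi_T^2)\le C(\Delta_T^2+\Delta_0^2)$. Fix $0<x\le\max_T\Delta_T$. By (A.1) and (A.9), except with probability $Ce^{-cmx^2}$, every $T$ satisfies
$$\xi_T\le(\Delta_T^2+\Delta_0^2)/8+x^2,\qquad\zeta_T^2\le\Delta_T^2/8+x^2.$$
On this event, $\mathcal J_{\hat T}\le\mathcal J_{T_0}$ implies $\Delta_{\hat T}^2\le12\Delta_0^2+16x^2$. Hence $\mathbb E\Delta_{\hat T}^2\le12\Delta_0^2+C/m$. The theorem again follows from (A.7), (A.8) and Lemma 3.3. ∎

### A.5 Proofs of Corollary 4.1 and Theorem 4.2

**Corollary 4.1(a).** Given its size, a labeled sample consists of independent pairs $(z,y)$ with $z\sim\bar A$. The bounded response $(1\{y=k\}-\eta/K)/(1-\eta)$ has regression function $B_k$. By [19, Theorem 11.5], least squares over $\mathcal F$ from $j\ge2$ such pairs has risk at most
$$2\inf_{f\in\mathcal F}\|f-B_k\|_{L^2(\bar A)}^2+CV(\log j)/j.$$
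The sample has at least $m/2$ pairs except with probability $4/m$. Project the $K$ estimates onto the simplex, and apply Theorem 4.1 with $m=nN/C$.

**Corollary 4.1(b).** By convexity, $(QA)_k\in\mathcal D$. Each $Y_k$ contains at least $m/(2K)$ observations from this density, except with probability $C/m$. Estimate these $K$ densities separately, apply $Q^{-1}$, take positive parts, and rescale. The resulting learner has risk at most $C\varrho(\lfloor m/(2K)\rfloor)+C/m$. Apply Theorem 4.1.

**Theorem 4.2.** The upper bound is Theorem 4.1 applied to a nearly minimax learner.

For the lower bound, let $w_1,\dots,w_n$ cycle through the columns of $Q$. Then $\Sigma_W\succeq Q^2/(2K)\succeq\lambda I$. A labeled sample of size $2nN\ge KN\lceil n/K\rceil$ can be thinned into a corpus with these weights. Apply any corpus estimator to it.

It remains to choose among the $K!$ relabelings of the output. A further labeled sample of size $nN$ is a set of pools with $M=nN$ and known mixing matrix $Q/K$. Use the rules of Section 3.3 with this matrix, keeping only the fit terms. The selection arguments of Section A.4 apply, with the discrepancy reduced to its first term and the best relabeling in place of $T_0$. The sum in (A.9) now has $K!$ terms. Thus
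$$\mathcal R_{\rm lab}(3nN)\le C\mathcal R(n,N)+C(nN)^{-\ell/2}.$$
The matrix $W$ was fixed throughout, so the estimator may know it. ∎

### A.6 Proof of Theorem 4.3

Put $t_i=w_i(1)-w_i(2)$, with mean $\bar t$, and let $v=n^{-1}\sum_i(t_i-\bar t)^2$. For $x=(1-\bar t,-1-\bar t)'$ we have $v=x'\Sigma_Wx\ge2\lambda$. Write $\omega=f\bar A$. Document $i$ has normalized intensity $\Omega_i=\bar A+t_i\omega\le2\bar A$.

Split each document into $2D$ parts of mean length $N_1=N/(2D)$, and group the parts in pairs. From one pair $(X_i,\tilde X_i)_{i\le n}$, form
$$\Gamma=\frac1{nN_1^2}\sum_{i,j}c_{ij}\,X_i\otimes\tilde X_j,\qquad c_{ij}=1\{i=j\}-\frac1n.$$
This gives independent copies $\Gamma^1,\dots,\Gamma^D$. Define
$$\hat G(z,z')=\int\chi(z;z_1,\dots,z_D)\,\chi(z';z_1',\dots,z_D')\prod_{l=1}^Dd\Gamma^l(z_l,z_l').$$

Let $\varepsilon_i=X_i/N_1-\Omega_i$, and define $\tilde\varepsilon_i$ likewise. Then
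$$\Gamma=v\,\omega\otimes\omega+\frac1n\sum_i(t_i-\bar t)(\varepsilon_i\otimes\omega+\omega\otimes\tilde\varepsilon_i)+\frac1n\sum_{i,j}c_{ij}\,\varepsilon_i\otimes\tilde\varepsilon_j.$$
The random terms are centered and mutually orthogonal. For bounded $\Phi(z,z')$, let $\Phi_1$ and $\Phi_2$ be its integrals against $\omega$ in one variable. Since $\sum_{i,j}c_{ij}^2\le n$,
$$\mathrm{Var}\,\frac{\Gamma(\Phi)}v\le\frac2{vnN_1}\big(\|\Phi_1\|^2+\|\Phi_2\|^2\big)+\frac4{v^2nN_1^2}\|\Phi\|^2,$$
with norms in $L^2(\bar A)$ and $L^2(\bar A\otimes\bar A)$.

For two independent labeled samples, $(\hat Y\otimes\hat Y^*)(\Phi)$ has the same mean as $\Gamma(\Phi)/v$. Its variance is exactly
$$\sigma^2(\|\Phi_1\|^2+\|\Phi_2\|^2)+\sigma^4\|\Phi\|^2,\qquad\sigma^2=\frac1{(1-\eta)^2m}.$$
Our hypothesis gives $vN_1\sqrt n\ge2m$, so this variance is at least that of $\Gamma(\Phi)/v$.

Now replace $\Gamma^l/v$ by an independent copy of $\hat Y\otimes\hat Y^*$, one $l$ at a time. Conditionally on the other factors, the estimator is linear in the factor being replaced, so its mean squared error cannot decrease. After $D$ steps it equals $\hat f(z)\hat f^*(z')$, where $\hat f^*$ is an independent copy of $\hat f$. Since $|f|\le1$, the triangle inequality gives $\mathbb E\|\hat f\otimes\hat f^*-f\otimes f\|^2\le(2\sqrt r+r)^2$. ∎

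### A.7 Proof of Theorem 4.4

**Parts (a) and (c).** Take $m=p^{1+\delta/2}$ and a fixed odd $D\ge4/\delta$. Define $p\times p$ matrices
$$Z_l(u,t)=p^2\sum_ss\,\hat Y^l\{(s,u,t)\},\qquad l\le D.$$
Their entries are independent, with mean $x_uy_t$ and variance $\sigma^2p^2$. The multilinear learner
$$\hat f(s,u,t)=s\,p^{-(D-1)}\,(Z_1Z_2'Z_3\cdots Z_D)_{ut}$$
is unbiased for $f$. To compute its variance, we may change signs so that $x=y=\mathbf 1$.

The matrix product is a sum over paths with $D$ edges and fixed endpoints. Expanding over the sets of edges on which two paths agree gives
$$\mathrm{Var}\,\hat f=\sum_{\emptyset\ne E\subseteq[D]}(\sigma^2p^2)^{|E|}\,p^{-i(E)},$$
where $i(E)$ is the number of interior vertices touched by $E$.

If $E\ne[D]$, each maximal run of edges in $E$ contains at most one endpoint of the path, so $i(E)\ge|E|$. Also, $i([D])=D-1$. The variance is therefore $O(\sigma^2p)+p(\sigma^2p)^D=o(1)$.

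Part (a) follows by taking signs, since $Dm\le p^{1+\delta}$ for large $p$. Part (c) follows by applying Theorem 4.3 and taking the sign of $\hat G$.

**Part (b).** The family has at most $4^p$ members, so its relevance functions have pseudo-dimension at most $2p$. Apply Corollary 4.1(a).

**Part (d).** Put $k=a+2b$, and choose $\rho<1$ with $\rho^2/2>\lambda$. Take an XOR instance on $kq$ variables, divided into $k$ blocks of size $q$. Keep the clauses whose $l$th index lies in block $l$ for every $l$. A clause is kept with probability at least $k^{-k}$.

Read the first $a$ indices of a clause as a document number $i$, the next $b$ as $u$, the last $b$ as $t$, and the sign as $s$. Let $\epsilon_i$, $x_u$ and $y_t$ be the corresponding products of hidden signs. A $\mathrm{Poisson}(nN)$ number of these clauses forms exactly a corpus from our family, with intensities $N(1+\rho\epsilon_if)\bar A$. The average $\bar\epsilon$ of the $\epsilon_i$ tends to zero in probability. Hence $\lambda_{\min}(\Sigma_W)\to\rho^2/2$, and Assumption 1 holds with probability $1-o(1)$.

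Since $nN\le\sqrt n\,p^{1-\delta}=q^{k/2-b\delta}$, an instance with $(kq)^{k/2-b\delta/2}$ clauses supplies two independent corpora with probability $1-o(1)$.

Suppose that a polynomial-time method has accuracy at least $1/2+c_0$ for infinitely many $q$, where $c_0>0$. Run it on the first corpus, with its time bound enforced, to obtain a predictor $G:\mathcal Z^2\to\{\pm1\}$. Under the planted law, $\mathbb E\langle G,f\otimes f\rangle\ge2c_0-o(1)$. So $\langle G,f\otimes f\rangle\ge c_0$ with probability at least $c_0-o(1)$.

From each document of the second corpus that has at least two tokens, choose a random ordered pair $(z_i,z_i')$. Draw a fresh uniform pair $(\tilde z_i,\tilde z_i')$, and compute
$$\Psi=\frac1n\sum_{i:\,|X_i|\ge2}\big\{G(z_i,z_i')-G(\tilde z_i,\tilde z_i')\big\}.$$
Given $G$ and the hidden signs, $\Psi$ has variance $O(1/n)$. Under uniform signs its mean is zero. Under the planted law its mean is
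$$\mathbb P(\mathrm{Poisson}(N)\ge2)\,\big\{\rho^2\langle G,f\otimes f\rangle+O(|\bar\epsilon|)\big\},$$
and the first factor is at least $1/4$. The test $\Psi\ge c_0\rho^2/8$ therefore has advantage at least $c_0-o(1)$, which contradicts the conjecture. ∎

## References

1. M. Austern, Y. Guo, Z. T. Ke and T. Liu. Poisson-process topic model for integrating knowledge from pre-trained language models. arXiv:2503.17809, 2025.
2. J. Fan, Z. T. Ke and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.
3. J. Katz-Samuels, G. Blanchard and C. Scott. Decontamination of mutual contamination models. *JMLR* 20, 2019.
4. M. Roberts, P. Mani, S. Garg and Z. C. Lipton. Unsupervised learning under latent label shift. *NeurIPS*, 2022.
5. R. Bonnet-Guerrini, J. Ioannou-Nikolaides, T. Petersen and V. Piuri. Multiclass classification without labels via posterior simplex geometry. arXiv:2607.24943, 2026.
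6. A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. *COLT*, 1998.
7. M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. *J. ACM* 57, 2010.
8. K. Abraham, E. Gassiat and Z. Naulet. Frontiers to the learning of nonparametric hidden Markov models. arXiv:2306.16293, 2023.
9. M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Realizable learning is all you need. *COLT*, 2022.
10. I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43, 1956.
11. B. van Rooyen and R. C. Williamson. Learning in the presence of corruption. arXiv:1504.00091, 2015.
12. A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory* 64, 2018.
13. Y. Baraud. Tests and estimation strategies associated to some loss functions. *Probab. Theory Related Fields* 180, 2021.
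14. X. Yi, Z. Wang, Z. Yang, C. Caramanis and H. Liu. More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. *NeurIPS*, 2016.
15. B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. *COLT*, 2016.
16. V. Feldman, W. Perkins and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM J. Comput.* 47, 2018.
17. P. Kothari, R. Mori, R. O'Donnell and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.
18. P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR* 20, 2019.
19. L. Györfi, M. Kohler, A. Krzyżak and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.
20. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
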